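# A Convergent Learnable Optimization Algorithm for Image Reconstruction with Nonsmooth Feature Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** (1) Purpose: Bian, Chen, Ye and Zhang proved that a selected subsequence of their learnable optimization algorithm (LOA) has only Clarke stationary accumulation points, provided the feature network has a Lipschitz Jacobian. We remove this hypothesis and strengthen the conclusion. (2) Methods: For a nondifferentiable network, we keep the iteration and smooth the regularizer by averaging it along one fixed line segment. The average is continuously differentiable, and its gradient is a convex combination of nearby gradients of the true regularizer. (3) Results: Every accumulation point of the entire sequence is Clarke stationary, both for $C^1$ networks and for Lipschitz definable networks, such as those with exact ReLU and max pooling. For rational ReLU networks of any depth, averaging against a Cantor measure can be done to precision $2^{-P}$ in time polynomial in $P$ and the input size. For semialgebraic models, the iteration bounds $O(\epsilon^{-4})$ and $O(\epsilon^{-3})$ of two existing line searches improve to $O(\epsilon^{-3})$ and $O(\epsilon^{-2})$. These bounds hold up to logarithms for uniformly averaged ReLU networks. (4) Conclusion: The convergence guarantee of the LOA does not require smooth activations.

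**Keywords:** Image reconstruction; Smoothing methods; Clarke stationarity; ReLU networks.

## 1. Introduction

A reconstruction network that unrolls a convergent algorithm can be interpreted through the variational model that it solves. In compressed sensing MRI, the model of Bian, Chen, Ye and Zhang [1] is

$$
\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+R(x),\qquad R(x)=\kappa\sum_{j=1}^m\|g_j(x)\|. \tag{1}
$$

Here complex images are identified with real vectors, $f$ is the data fidelity, $\kappa>0$ is a task-specific weight, and $g_j:\mathbb R^n\to\mathbb R^d$ are the features of a trained network $g$. Their algorithm works with

$$
R_\varepsilon(x)=\kappa\sum_{j=1}^m\Big(\sqrt{\|g_j(x)\|^2+\varepsilon^2}-\varepsilon\Big) \tag{2}
$$

and reduces $\varepsilon$ whenever the smoothed gradient is small.

The main theorem of [1] assumes that $\nabla f$ and $\nabla g$ are Lipschitz, $\nabla g$ is bounded, and $\phi$ is coercive. It concerns the iterates at which $\varepsilon$ is reduced, and states that their accumulation points exist and are Clarke stationary.

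This leaves two questions. The first is what happens to the other iterates. The second is whether the ordinary ReLU can be used. Smoothing each activation with a vanishing width does not work, since the algorithm may then stay away from every stationary point (Section 5.2).

We answer both questions. The contributions are the following.

1. **A stronger convergence theorem (Theorem A4).** All accumulation points of the entire sequence are Clarke stationary. For the unchanged algorithm of [1], it suffices that $f,g$ be $C^1$ and $\phi$ coercive. With our line smoothing, the same conclusion holds for every Lipschitz definable $g$. The objective then need not be weakly convex or Clarke regular.

2. **A consistent smoothing computable in polynomial time (Theorem B3).** For every rational ReLU network, we give a deterministic $C^1$ smoothing of $R$ whose gradient lies exactly in the Goldstein subdifferential. Its value and gradient can be computed to exponentially small error in polynomial time, at any depth.

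3. **Improved iteration bounds (Theorem C3).** For semialgebraic data, which include the network and fidelity used in [1], we gain one full power of the tolerance over [1] and over the recent bound of [3].

Section 2 discusses earlier work. Section 3 presents the method, and Section 4 explains its evaluation. Section 5 gives comparisons and examples, and Section 6 concludes. The formal statements and proofs are in Appendices A–C.

## 2. Related work

### 2.1. Learnable descent algorithms

The algorithm of [1] develops the learnable descent algorithm of Chen, Liu, Ye and Zhang [2], which also has a subsequential guarantee. The estimates in [1] amount to $O(\epsilon^{-4})$ iterations for tolerance $\epsilon$. Chen, Ding and Ye [3] obtain $O(\epsilon^{-3})$ by rescaling the line search test. All three papers require a feature map with Lipschitz Jacobian.

The order $\epsilon^{-3}$ also appears for variable smoothing of weakly convex composite problems [4]. Convergence to a single point is a separate question, studied for a smoothing-based splitting method under Kurdyka–Łojasiewicz assumptions in [5].

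### 2.2. Smoothing of nonsmooth networks

A smoothing is *gradient consistent* if limits of its gradients are Clarke subgradients. Closed-form constructions are known for structured compositions with smooth inner maps [6,7]. For general uniformly Lipschitz definable smoothings, Schechtman [8] shows that the limiting gradients form a conservative field, which can be larger than the Clarke subdifferential.

Full-dimensional mollification is consistent [9], but accurate evaluation can be hard. For one ReLU neuron, the gradient of the average over a cube gives the volume of a knapsack polytope, whose computation is #P-hard [10]. The deterministic network smoothing of Jordan et al. [11] requires each ReLU to have its own bias among the optimization variables. In (1), only the image varies. Kornowski's exponential lower bound [12] concerns black-box smoothings with polynomially Lipschitz gradients, and does not apply to our construction.

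We borrow several ideas. Integration in one variable is used to remove kinks in quasi-Monte Carlo quadrature [13]. Lemma A1 is a form of the classical good directions lemma [14, Chapter 7]. Exact restriction of a ReLU network to a segment is studied in [15]. Lemma B2 is inspired by the sampling argument of Chen, Deng and Teng [16], in which at most $n$ points on a line are badly placed relative to a grid. Our version treats arbitrary rational hyperplanes and all scales simultaneously.

## 3. Proposed Method

### 3.1. Smoothing along a line

We write $\partial$ for the Clarke subdifferential [17], and call $x$ stationary if $0\in\partial\phi(x)$. The Goldstein subdifferential is the compact convex set

$$
\partial^\varepsilon R(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\varepsilon}\partial R(y).
$$

*Definable* refers to an o-minimal structure on the real field [14]. Finite networks built from affine maps, ReLU, max pooling, sigmoid and tanh are Lipschitz and definable [18].

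Call a vector $e$ with $0<\|e\|\le1$ *admissible* if $R$ is $C^1$ outside a closed set that meets every line parallel to $e$ in finitely many points. For definable $R$, almost every $e$ is admissible. Given such a vector and a probability measure $\nu$ on $[-1,1]$ without atoms, define

$$
R_\varepsilon(x)=\int R(x+\varepsilon se)\,d\nu(s). \tag{3}
$$

Although only one direction is averaged, this function is $C^1$ in all $n$ variables, and Lemma A2 gives

$$
\nabla R_\varepsilon(x)=\int\nabla R(x+\varepsilon se)\,d\nu(s)\in\partial^\varepsilon R(x). \tag{4}
$$

### 3.2. LOA with a general smoothing

Let $\phi_\varepsilon=f+R_\varepsilon$, with $R_\varepsilon$ given by (2) or (3). Put $G_t=\nabla\phi_{\varepsilon_t}(x_t)$ and $\Delta_t=x_{t+1}-x_t$.

**Algorithm 1.** Choose $x_0$, $\rho,\gamma\in(0,1)$, $a,\sigma,\varepsilon_0>0$, $\chi\in\{0,1\}$ and a tolerance $\epsilon\ge0$. For $t=0,1,\dots$:

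1. Compute $z=x_t-\alpha_t\nabla f(x_t)$ and $u=z-\tau_t\nabla R_{\varepsilon_t}(z)$.
2. *Learned step.* Set $x_{t+1}=u$ if
$$
\|G_t\|\le a\|u-x_t\|\quad\text{and}\quad \phi_{\varepsilon_t}(u)-\phi_{\varepsilon_t}(x_t)\le-\|u-x_t\|^2/a.
$$
3. *Safeguard step.* Otherwise set $x_{t+1}=x_t-\hat\alpha_tG_t$, where $\hat\alpha_t$ is the first of $\alpha_t,\rho\alpha_t,\rho^2\alpha_t,\dots$ for which
$$
\phi_{\varepsilon_t}(x_{t+1})-\phi_{\varepsilon_t}(x_t)\le-\|\Delta_t\|^2/(a\varepsilon_t^\chi). \tag{5}
$$
4. Set $\varepsilon_{t+1}=\gamma\varepsilon_t$ if $\|\nabla\phi_{\varepsilon_t}(x_{t+1})\|<\sigma\gamma\varepsilon_t$, and $\varepsilon_{t+1}=\varepsilon_t$ otherwise.
5. Stop if $\sigma\varepsilon_t<\epsilon$.

With (2) and $\chi=0$, this is the algorithm of [1]. The choice $\chi=1$ gives the line search test of [3]. A *stage* is the set of iterations that share one value of $\varepsilon_t$.

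## 4. Implementation

### 4.1. ReLU feature extraction operator

A ReLU network is an ordered list of scalar *signals*. Each is an affine function of $x$ and of the positive parts of earlier signals. The coordinates of $g$ are among the signals.

Replacing each positive-part operation by either the identity or zero turns a signal into an affine function of $x$, called a *frozen signal*. Let $\mathcal H$ be the finite family of zero hyperplanes of the nonconstant frozen signals, and let $Z$ be their union. This family is used only in the analysis.

A direction $e$ is *transversal* if it is parallel to no member of $\mathcal H$. Transversal vectors of norm at most one are admissible by Lemma B1. A vector with rationally independent coordinates is transversal for all rational networks at once.

### 4.2. Uniform measure

Suppose $g_j$ depends on $k_i$ signals in layer $i$, counting the output layer. Cutting the segment at sign changes, layer by layer, gives at most $\prod_i(1+k_i)$ pieces. On each piece, $g_j=p+sq$ and its Jacobian $J$ is constant. Unless $g_j$ vanishes there, the contributions to (3) and (4) are multiples of the elementary integrals

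$$
\int\|p+sq\|\,ds,\qquad J^\top\!\int\frac{p+sq}{\|p+sq\|}\,ds. \tag{6}
$$

Thus the smoothing has a closed form, with polynomial cost at fixed depth. For a fixed convolutional architecture, the cost is linear in the number of pixels.

### 4.3. Cantor measure

A deep network can have exponentially many pieces on a segment. In that case we let $\nu$ be the law of

$$
(1-\lambda)\sum_{i\ge1}\omega_i\lambda^{i-1}, \tag{7}
$$

where the $\omega_i$ are independent uniform signs and $\lambda$ is small. At level $k$, this measure consists of $2^k$ clusters. For the explicit $e$ and $\lambda$ of Appendix B, at most $n$ clusters come near $Z$, whatever $x$ is. Only those clusters need refinement, so precision $2^{-P}$ requires a tree of width at most $2n$ and depth about $P$.

## 5. Comparisons and Examples

### 5.1. Comparison of guarantees

In Table 1, $\nabla f$ is Lipschitz and $\phi$ is coercive. The last two rows also assume that $f$ is semialgebraic. "Smooth" means that the Jacobian is bounded and Lipschitz.

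**Table 1.** Iterations needed for tolerance $\epsilon$.

| Result | Feature map | $\chi=0$ | $\chi=1$ |
|---|---|---|---|
| [1], [3], respectively | smooth | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ |
| Theorem C3 | smooth, semialgebraic | $O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ |
| Theorem C3 | exact ReLU | $O(\epsilon^{-3}\log^2\frac1\epsilon)$ | $O(\epsilon^{-2}\log^2\frac1\epsilon)$ |

### 5.2. Smoothing the activations can fail

Take $n=m=d=\kappa=1$, $f(x)=(x+1)^2/400$ and $g(x)=(2x)_+-2x_+$. Since $g\equiv0$, the only stationary point is $-1$.

Replace the ReLU by the activation of [1] with width $\varepsilon$, which equals $(x+\varepsilon)^2/(4\varepsilon)$ on $[-\varepsilon,\varepsilon]$, and apply (2). On $|x|\le\varepsilon/2$, the feature becomes $\varepsilon\Gamma(x/\varepsilon)$ with $\Gamma(s)=s^2/2-1/4$. For $\varepsilon\le1$ and $x\in[\varepsilon/8,\varepsilon/2]$,

$$
\phi_\varepsilon'(x)=\frac{x+1}{200}+\frac{\Gamma\Gamma'}{\sqrt{1+\Gamma^2}}\le\frac3{400}-\frac1{70}<0.
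$$

Also $|R_\varepsilon'|\le2$, and $\phi_\varepsilon=f$ is increasing for $x\ge\varepsilon$.

Let $x_0=\varepsilon_0=1$ and $\alpha_t=\tau_t=\varepsilon_t/24$. From a point of $[0,9/8]$, any step has length at most $\varepsilon_t/8$. Descent forbids a left move from $[\varepsilon_t/4,3\varepsilon_t/8]$ and a right move from $[\varepsilon_t,\infty)$. By induction, $\varepsilon_t/4\le x_t\le9/8$, so no accumulation point is stationary. With (3), the iterates converge to $-1$ by Theorem A4.

### 5.3. The exponent two is sharp

Take $n=1$, $g=0$, and an even $f$ with $f'(x)=\min\{x^p,x\}$ for $x\ge0$, where $p\ge2$ is an integer. Let $\chi=1$, $a=2$, $\alpha_t=\varepsilon_t$, $x_0=\sigma\varepsilon_0=1$, and $\varepsilon_0\le\min\{1/p,(1-\gamma^{1/p})/2\}$.

No backtracking occurs, and $x_{t+1}=x_t-\varepsilon_tx_t^p$. By induction, stage $\varepsilon$ starts between $(1-\varepsilon_0)(\sigma\varepsilon)^{1/p}$ and $(\sigma\varepsilon)^{1/p}$. It ends below $(\sigma\gamma\varepsilon)^{1/p}$, and each step has length at most $\sigma\varepsilon^2$. It therefore takes $\Omega(\varepsilon^{-2+1/p})$ iterations. Hence no exponent below two is valid for the whole class in Theorem C3.

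### 5.4. Future work and open challenges

The constant in Theorem C3 depends on the problem and is not explicit. For ReLU networks, that theorem uses the uniform measure, while polynomial cost at arbitrary depth uses the Cantor measure. We do not prove a total running time polynomial in the network size. The convergence results assume exact evaluations and do not assert convergence to a single point. The effect of (3) on training and image quality remains to be tested.

## 6. Conclusions

The LOA of [1] has only stationary accumulation points, along its entire sequence. Averaging the regularizer on one segment extends this guarantee to nonsmooth definable networks, and can be done in polynomial time for ReLU networks. Semialgebraic structure also lowers the iteration bound by one power of the tolerance.

## Appendix A. Convergence Analysis

The assumptions are as follows.

- **(b1)** $f$ is $C^1$ and $\phi$ is coercive.
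- **(b2)** Either (i) $g$ is $C^1$ and (2) is used, or (ii) $g$ is Lipschitz and definable, and (3) is used with $e$ admissible and $\nu$ without atoms.
- **(b3)** $\alpha_t\ge\underline\alpha(\varepsilon_t)$ for some positive function $\underline\alpha$. The $\tau_t$ are arbitrary.

The hypotheses and step size condition of [1] imply (b1), (b2)(i) and (b3).

We use cell decomposition, definable choice and the monotonicity theorem [14]. We also use the following chain rule [19, Lemma 5.4 and Theorem 5.8]. If $F$ is locally Lipschitz and either Clarke regular or definable, and $y$ is a Lipschitz curve, then for almost every $s$,

$$
(F\circ y)'(s)=\langle w,y'(s)\rangle\quad\text{for all }w\in\partial F(y(s)). \tag{8}
$$

In case (i), $R$ is regular, and [17, Theorem 2.3.10] gives

$$
\partial R(x)=\Big\{\kappa\sum_j\nabla g_j(x)^\top w_j:\ w_j\in\partial\|\cdot\|(g_j(x))\Big\}. \tag{9}
$$

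In both cases $\partial\phi=\nabla f+\partial R$, so (8) holds for $\phi$.

**Lemma A1.** *If $R$ is definable, almost every $e$ in the unit ball is admissible.*

*Proof.* By cell decomposition, $R$ is $C^1$ outside a closed definable set $Y$ with empty interior. Let $E$ be the definable set of vectors $e$ for which $Y$ contains $\{p+te:0<t<\tau\}$ for some $p$ and $\tau>0$. An infinite definable subset of a line contains an interval, so it suffices to show that $E$ is null.

Otherwise $E$ has interior. Definable choice and cell decomposition then give $C^1$ selections $p(e)$ and $\tau(e)$ near some $e_0$. Choose $t\in(0,\tau(e_0))$ such that $Dp(e_0)+tI$ is invertible. The map $e\mapsto p(e)+te$ sends a neighborhood of $e_0$ onto an open subset of $Y$, a contradiction. ∎

**Lemma A2.** *Under (b1) and (b2), the function $\phi_\varepsilon(x)$ is jointly $C^1$ for $\varepsilon>0$, and:*

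1. *There is $c$ such that $|\partial\phi_\varepsilon/\partial\varepsilon|\le c$ and $|\phi_\varepsilon-\phi|\le c\varepsilon$.*
2. *For every $y$ and $\zeta>0$, there is $r>0$ such that $\operatorname{dist}(\nabla\phi_\varepsilon(x),\partial\phi(y))\le\zeta$ whenever $\|x-y\|\le r$ and $\varepsilon\le r$.*
3. *In case (ii), formula (4) holds.*

*Proof.* In case (i), smoothness and statement 1 follow from (2), with $c=\kappa m$. As $(x,\varepsilon)\to(y,0)$, the vectors $g_j(x)/\sqrt{\|g_j(x)\|^2+\varepsilon^2}$ stay in the unit ball. They converge to $g_j(y)/\|g_j(y)\|$ if $g_j(y)\ne0$. Thus (9) gives statement 2.

In case (ii), let $c$ be a Lipschitz constant of $R$, and fix $(x,\varepsilon)$. For all but finitely many $s$, hence for $\nu$-almost every $s$, the function $R$ is $C^1$ near $x+\varepsilon se$. Dominated convergence allows differentiation of (3) under the integral. Applied again along any sequence tending to $(x,\varepsilon)$, it shows that the derivatives are continuous.

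The derivative in $\varepsilon$ is $\int s\langle\nabla R(x+\varepsilon se),e\rangle\,d\nu$, which gives statement 1. The integrand in (4) lies in the compact convex set $\partial^\varepsilon R(x)$, which gives statement 3. Statement 2 follows from (4), upper semicontinuity of $\partial R$, and convexity of $\partial R(y)$. ∎

**Lemma A3.** *Assume (b1)–(b3) and $\epsilon=0$. Every line search terminates, $\{x_t\}$ is bounded, $\Delta_t\to0$, $\varepsilon_t\to0$, and $\phi(x_t)$ converges.*

*Proof.* If $G_t=0$, test (5) holds at once. Otherwise it holds for small steps by differentiability.

Put $V_t=\phi_{\varepsilon_t}(x_t)+c\varepsilon_t$. By Lemma A2, $\phi_\varepsilon+c\varepsilon$ is nondecreasing in $\varepsilon$ and is at least $\phi$. Therefore

$$
\phi(x_{t+1})\le V_{t+1}\le V_t-\frac{\|\Delta_t\|^2}{a\max\{1,\varepsilon_0\}}.
$$

By coercivity, the iterates are bounded, $V_t$ converges, and $\Delta_t\to0$.

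Suppose that $\varepsilon_t=\varepsilon$ eventually. Then $\|G_t\|\ge\eta:=\sigma\gamma\varepsilon$ for large $t$, so learned steps have length at least $\eta/a$. By uniform continuity on compact sets, there is $\alpha^*\in(0,a\varepsilon^\chi/2]$ such that

$$
\|\nabla\phi_\varepsilon(x_t-\alpha G_t)-G_t\|\le\eta/2\qquad(0\le\alpha\le\alpha^*)
$$

for all large $t$. Such a step decreases $\phi_\varepsilon$ by at least $\alpha\|G_t\|^2/2$ and passes (5). Safeguard steps therefore have length at least $\eta\min\{\underline\alpha(\varepsilon),\rho\alpha^*\}$. This contradicts $\Delta_t\to0$.

Hence $\varepsilon_t\to0$. The last claim follows from $0\le V_t-\phi(x_t)\le2c\varepsilon_t$. ∎

**Theorem A4.** *Assume (b1)–(b3), and run Algorithm 1 from any $x_0$ with $\epsilon=0$. Then $\{x_t\}$ is bounded, $\phi(x_t)$ converges, and every accumulation point of the entire sequence $\{x_t\}$ is a Clarke stationary point of $\phi$.*

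*Proof.* Only stationarity remains. We use interpolation by curves, as in the analysis of subgradient methods [19].

Suppose $x_{t_k}\to\bar x$ and $2\zeta:=\operatorname{dist}(0,\partial\phi(\bar x))>0$. Let $C$ be the closed $\zeta$-neighborhood of $\partial\phi(\bar x)$. It is compact and convex, and its elements have norms in some interval $[\zeta,\Lambda]$. Take $r$ from Lemma A2(2), and let $U$ be the closed ball of radius $r$ about $\bar x$.

For large $t$ with $x_t\in U$, we have $G_t\in C$ and $a\|\Delta_t\|<\zeta$. Thus iteration $t$ is a safeguard step. At every sufficiently late reduction of $\varepsilon_t$, we have $\|\nabla\phi_{\varepsilon_t}(x_{t+1})\|<\zeta$, so $x_{t+1}\notin U$. The sequence therefore leaves $U$ after each $t_k$.

For large $k$, let $y_k$ be the polygonal curve starting at $x_{t_k}$ that traverses $[x_t,x_{t+1}]$ in time $\hat\alpha_t$, until the first iterate outside $U$. Its velocities $-G_t$ belong to $-C$. Once $\|x_{t_k}-\bar x\|\le r/2$, it is defined on $[0,T]$ with $T=r/(2\Lambda)$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly there to a Lipschitz curve $y$. Convexity gives $y'\in-C$ almost everywhere.

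Each point of $y_k$ lies within $\sup_{t\ge t_k}\|\Delta_t\|\to0$ of the iterate that determines its velocity. Hence every $y(s)$ is an accumulation point of $\{x_t\}$, and $\phi\circ y$ is constant.

Fix $s\in(0,T)$ at which $y$ is differentiable, and let $\zeta'>0$. By Lemma A2(2), for small $h>0$ and large $k$, the velocities of $y_k$ on $[s,s+h]$ lie in the closed $\zeta'$-neighborhood of $-\partial\phi(y(s))$. This set is convex, so it contains $(y(s+h)-y(s))/h$. Letting $h\to0$ and then $\zeta'\to0$ gives $-y'(s)\in\partial\phi(y(s))$.

Now (8) yields, almost everywhere,

$$
0=(\phi\circ y)'=-\|y'\|^2\le-\zeta^2,
$$

a contradiction. ∎

## Appendix B. Evaluation of the Smoothing

Let $g$ be a ReLU network and $e$ a transversal direction. Call a nondegenerate segment parallel to $e$ *regular* if no signal has strictly opposite signs at its endpoints. Two forward passes decide this property.

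**Lemma B1.**

1. *On each component of $\mathbb R^n\setminus Z$, every signal is affine and has constant sign, possibly zero. Hence an irregular segment meets $Z$.*
2. *Near the relative interior of a regular segment, each signal equals the frozen signal given by the activation pattern at the midpoint. This frozen signal is either identically zero or has no zero in that relative interior.*

*Proof.* Both statements follow by induction on the signals. If the earlier signals have constant signs, the next one equals a frozen signal. On a component of $\mathbb R^n\setminus Z$, a frozen signal is constant or has no zero, which proves statement 1.

On a regular segment, the frozen signal either has a strict constant sign in the relative interior or vanishes on the whole segment. In the latter case, transversality forces it to be identically zero. In both cases its sign is constant near the relative interior, which continues the induction. ∎

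Now suppose the network is rational and has $S$ signals. Let $D$ be a common denominator of its weights and biases. Let the integer $W\ge1$ bound the sum of their absolute values in each signal.

By induction, the coefficients of a frozen $i$th signal have denominators dividing $D^i$ and absolute sum at most $W^i$. Thus every member of $\mathcal H$ has an equation $\langle w,x\rangle+b=0$ with integer coefficients bounded by $B=(DW)^S$. Define

$$
A=(n+1)!\,B^{n+1},\quad Q=A+1,\quad \hat e=(1,Q,\dots,Q^{n-1}),\quad e=\frac{\hat e}{2Q^n},\quad\lambda=\frac1{10Q^n}. \tag{10}
$$

These numbers have polynomial bit length. Since $A\sum_{i<j}Q^i<Q^j$,

$$
|\langle w,\hat e\rangle|\ge1\qquad\text{if }w\in\mathbb Z^n,\ 0<\|w\|_\infty\le A. \tag{11}
$$

In particular, $e$ is transversal, and $\|e\|\le1$.

Let $\nu$ be the measure (7), which has no atoms. For a word $\omega\in\{-1,1\}^k$, put

$$
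s_\omega=(1-\lambda)\sum_{i=1}^k\omega_i\lambda^{i-1},\qquad I_\omega=\{x+\varepsilon se:\ |s-s_\omega|\le4\lambda^k\}.
$$

The cluster indexed by $\omega$ has mass $2^{-k}$. Its conditional law is that of $s_\omega+\lambda^k\xi$, where $\xi$ has law $\nu$.

**Lemma B2.** *For every $x\in\mathbb R^n$, $0<\varepsilon\le1$ and $k\ge1$, at most $n$ of the $2^k$ segments $I_\omega$ meet $Z$.*

*Proof.* Suppose $n+1$ distinct words $\omega^i$ give intersections

$$
\langle w_i,x+\varepsilon s_ie\rangle+b_i=0,\qquad |s_i-s_{\omega^i}|\le4\lambda^k.
$$

Restrict to a minimal linearly dependent subfamily of the nonzero vectors $w_i$. It has at least two members, and its relation $\sum c_iw_i=0$ is unique up to scaling. By Cramer's rule, we may take nonzero integers $c_i$ with $|c_i|\le n!B^n$.

Put $\beta_i=c_i\langle w_i,\hat e\rangle$. Then

$$
\sum\beta_i=0,\qquad\sum|\beta_i|\le A\|\hat e\|_1=Q^n-1.
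$$

Combining the intersection equations gives

$$
\sum c_ib_i+\frac{\varepsilon}{2Q^n}\sum\beta_is_i=0.
$$

The first term is an integer. The second has absolute value less than one, since $|s_i|\le2$. Hence $\sum\beta_is_i=0$.

Let $l\le k$ be the first position at which the retained words do not all agree. The coefficients $(c_i\omega_l^i)$ are not proportional to $(c_i)$, so the integer vector $\sum c_i\omega_l^iw_i$ is nonzero. Its entries are bounded by $A$, and (11) gives $|\sum\beta_i\omega_l^i|\ge1$.

The words share their first $l-1$ letters, so for a common $\bar s$,

$$
s_i=\bar s+(1-\lambda)\lambda^{l-1}\omega_l^i+\theta_i,\qquad|\theta_i|\le\lambda^l+4\lambda^k\le5\lambda^l.
$$

Multiplying by $\beta_i$ and summing yields $(1-\lambda)\lambda^{l-1}\le5\lambda^lQ^n=\lambda^{l-1}/2$. This is impossible. ∎

**Theorem B3.** *Let $g$ be a rational ReLU network of any depth, and let $\kappa$ be rational. Define $R_\varepsilon$ by (3), (7) and (10). Then (b2)(ii) holds, so $R_\varepsilon$ is $C^1$ and satisfies (4). Given rational $x$ and $\varepsilon\in(0,1]$ and an integer $P\ge1$, a deterministic algorithm computes $R_\varepsilon(x)$ and $\nabla R_\varepsilon(x)$ with error at most $2^{-P}$. Its running time is polynomial in $P$ and the bit length of $(g,\kappa,x,\varepsilon)$.*

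*Proof.* Admissibility follows from (11) and Lemma B1. From the weights and $x$, compute a bound $M_0\ge1$ of polynomial bit length for the Lipschitz constant of $R$ and for $R$ on the unit ball about $x$. Put $K=P+1+\lceil\log_2(nM_0)\rceil$.

Start with the two words of length one. Keep a word as a leaf if $I_\omega$ is regular. Otherwise replace it by its two extensions, or discard it if its length is $K$. By Lemmas B1 and B2, at most $2nK$ words are examined. The discarded mass is at most $n2^{-K}$, which contributes error at most $2^{-P-1}$.

Fix a leaf of length $k$ and a feature $j$. Lemma B1 gives computable rational $p,q$ and a Jacobian $J$ such that

$$
g_j\big(x+\varepsilon(s_\omega+\lambda^k\xi)e\big)=p+\xi q\qquad(|\xi|\le4).
$$

If $p=0$, then $g_j$ vanishes near the cluster and contributes nothing. Otherwise $\|p\|\ge4\|q\|$, because no coordinate changes sign on $[-4,4]$. Hence $\|p+\xi q\|^2=\|p\|^2(1+h(\xi))$, where $h$ is a rational polynomial of degree at most two and $|h|\le9/16$ on $[-1,1]$. Up to the factor $\kappa2^{-k}$, the required integrals are

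$$
\|p\|\int(1+h)^{1/2}d\nu,\qquad \frac{J^\top}{\|p\|}\int(p+\xi q)(1+h)^{-1/2}d\nu.
$$

Truncating either binomial series after $N$ terms gives uniform error at most $3(9/16)^N$. Polynomially many terms therefore suffice.

It remains to compute the moments $\mu_i=\int\xi^i\,d\nu$. With the integer $L=1/\lambda$, self-similarity gives

$$
\mu_0=1,\qquad(L^i-1)\mu_i=\sum_{\substack{2\le l\le i\\ l\text{ even}}}\binom il(L-1)^l\mu_{i-l}.
$$

Thus $|\mu_i|\le1$, and its denominator divides $\prod_{l=1}^i(L^l-1)$. All rational numbers in the calculation have polynomial bit length. The square roots $\|p\|$ can also be approximated in polynomial time. Summing over leaves and features, with total additional error at most $2^{-P-1}$, proves the claim. ∎

## Appendix C. Iteration Complexity

We now use the following assumptions, which imply (b1)–(b3).

- **(c1)** $f$ is semialgebraic, $\nabla f$ is Lipschitz, and $\phi$ is coercive.
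- **(c2)** Either (i) $g$ is semialgebraic with bounded Lipschitz Jacobian and (2) is used, or (ii) $g$ is a ReLU network and (3) is used with $\nu$ uniform and $e$ transversal.
- **(c3)** $\alpha_t\ge c_0\varepsilon_t/\ell(\varepsilon_t)$ for some $c_0>0$, where $\ell(\varepsilon)=1$ in case (i) and $\ell(\varepsilon)=\log(2+1/\varepsilon)$ in case (ii).

**Lemma C1.** *There is $C_1$ such that, for $0<\varepsilon\le\varepsilon_0$ and $L_\varepsilon=C_1\ell(\varepsilon)/\varepsilon$,*

$$
\|\nabla\phi_\varepsilon(x)-\nabla\phi_\varepsilon(y)\|\le L_\varepsilon\|x-y\|+\sigma\gamma\varepsilon/4.
$$

*Proof.* In case (i), the map $p\mapsto p/\sqrt{\|p\|^2+\varepsilon^2}$ is bounded by one and $1/\varepsilon$-Lipschitz. Hence $\nabla\phi_\varepsilon$ is $O(1/\varepsilon)$-Lipschitz.

In case (ii), let $M$ be a common Lipschitz constant of the $g_j$. We may assume $Z\ne\emptyset$, since otherwise $g$ is constant. Take $z\notin Z$ and $r=\operatorname{dist}(z,Z)$. On the open ball of radius $r$ about $z$, the map $g_j$ is affine with Jacobian $J$, and no coordinate changes sign. Thus $\|g_j(z)\|\ge r\|J\|$.

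For nonzero $p,p'$, we have $\|p/\|p\|-p'/\|p'\|\|\le2\|p-p'\|/\|p\|$. Using this inside the ball when $J\ne0$, and the Lipschitz bound outside it, gives

$$
\|\nabla R(z)-\nabla R(z')\|\le2\kappa mM\min\Big\{1,\frac{\|z-z'\|}{\operatorname{dist}(z,Z)}\Big\}\qquad(z,z'\notin Z).
$$

By transversality, there is $\vartheta>0$ such that $\operatorname{dist}(x+\varepsilon se,H)\ge\vartheta\varepsilon|s-s_H|$ for each $H\in\mathcal H$, where $s_H$ is the intersection parameter. Integrating (4), we obtain for every $\xi\in(0,1]$

$$
\begin{aligned}
\|\nabla R_\varepsilon(x)-\nabla R_\varepsilon(y)\|
&\le2\kappa mM|\mathcal H|\int_0^1\min\Big\{1,\frac{\|x-y\|}{\vartheta\varepsilon s}\Big\}ds\\
&\le2\kappa mM|\mathcal H|\Big(\xi+\frac{\|x-y\|}{\vartheta\varepsilon}\log\frac1\xi\Big).
\end{aligned}
$$

Take $\xi$ to be a sufficiently small fixed multiple of $\varepsilon$, and add the contribution of $f$. ∎

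The next lemma adapts the curve selection argument behind Kurdyka's gradient inequality [20]. Let $\mathcal V$ be the set of values of $\phi$ at its stationary points. It is nonempty by coercivity. It is finite because a locally Lipschitz semialgebraic function has finitely many Clarke critical values [21].

**Lemma C2.** *For every closed ball $U$, there is $C_2$ such that*

$$
\operatorname{dist}(\phi_\varepsilon(x),\mathcal V)\le C_2\max\{\varepsilon,\|\nabla\phi_\varepsilon(x)\|\}\qquad(x\in U,\ 0<\varepsilon\le\varepsilon_0).
$$

*Proof.* The function $(x,\varepsilon)\mapsto\phi_\varepsilon(x)$ is definable in the real exponential field, which is o-minimal [18]. In case (i), it is semialgebraic. In case (ii), there are at most $|\mathcal H|$ breakpoints, which are semialgebraic in $(x,\varepsilon)$, and the integrals (6) involve only algebraic functions and logarithms.

Let

$$
X_\eta=\{(x,\varepsilon)\in U\times(0,\varepsilon_0]:\ \varepsilon\le\eta,\ \|\nabla\phi_\varepsilon(x)\|\le\eta\},
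$$

and let $E(\eta)$ be the supremum of $\operatorname{dist}(\phi_\varepsilon(x),\mathcal V)$ on $X_\eta$, or zero if this set is empty. Since $E$ is bounded, it suffices to prove $E(\eta)=O(\eta)$ as $\eta\to0$. The sets are nested, so we may assume that all are nonempty.

Choose a definable curve $(x(\eta),\varepsilon(\eta))\in X_\eta$ on which the distance is at least $E(\eta)/2$. Near zero, its coordinates are $C^1$, monotone and bounded. Thus $x(\cdot)$ has finite length $\Lambda$ there, and a limit $x^*$. This limit is stationary by Lemma A2(2). Finally,

$$
\frac{E(\eta)}2\le|\phi_{\varepsilon(\eta)}(x(\eta))-\phi(x^*)|\le\int_0^\eta\big(s\|x'(s)\|+c|\varepsilon'(s)|\big)ds\le(\Lambda+c)\eta.\qquad∎
$$

**Theorem C3.** *Under (c1)–(c3), Algorithm 1 with tolerance $0<\epsilon\le\sigma\varepsilon_0$ stops after*

$$
O\big(\ell(\epsilon)^2\,\epsilon^{-(3-\chi)}\big)
$$

*iterations. The constant depends on the problem, the smoothing, $x_0$ and the fixed parameters, but not on the step sizes allowed by (c3). The run produces $x$ and $\varepsilon<\epsilon/(\sigma\gamma)$ with $\|\nabla\phi_\varepsilon(x)\|<\epsilon$. In case (ii), this point satisfies*

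$$
\operatorname{dist}\big(0,\nabla f(x)+\partial^\varepsilon R(x)\big)<\epsilon.
$$

*Proof.* By the proof of Lemma A3, all iterates lie in a fixed ball $U$ containing $\{\phi\le\phi(x_0)+2c\varepsilon_0\}$. The smoothed gradients are bounded on $U$, uniformly in $\varepsilon\le\varepsilon_0$.

Fix a stage $\varepsilon$ and omit its first iteration. Every remaining iteration has $\|G_t\|\ge\sigma\gamma\varepsilon$. Lemma C1 gives

$$
\phi_\varepsilon(x_t-\alpha G_t)-\phi_\varepsilon(x_t)\le-\alpha\Big(\frac34-\frac{L_\varepsilon\alpha}2\Big)\|G_t\|^2.
$$

Hence (5) holds whenever $\alpha\big(L_\varepsilon/2+1/(a\varepsilon^\chi)\big)\le3/4$. Together with (c3), this bounds $\hat\alpha_t$ below by a constant multiple of $\varepsilon/\ell(\varepsilon)$. A learned step decreases $\phi_\varepsilon$ by at least $\|G_t\|^2/a^3$. For both kinds of step, therefore,

$$
\phi_\varepsilon(x_t)-\phi_\varepsilon(x_{t+1})\ge\beta\|G_t\|^2,\qquad\beta=c_1\varepsilon^{2-\chi}/\ell(\varepsilon)^2, \tag{12}
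$$

with a constant $c_1>0$.

Group these iterations according to $\eta\le\|G_t\|<2\eta$, where $\eta=2^i\sigma\gamma\varepsilon$ and $i\ge0$. There are $O(\log(2+1/\varepsilon))$ nonempty groups. By Lemma C2, the values $\phi_\varepsilon(x_t)$ in one group lie within $C_3\eta$ of $\mathcal V$, for a constant $C_3$. By (12), any two of them differ by at least $\beta\eta^2$. The group therefore has at most

$$
|\mathcal V|\Big(1+\frac{2C_3}{\beta\eta}\Big)
$$

members. Summing over $i$ bounds the length of the stage by $O(\ell(\varepsilon)^2\varepsilon^{-(3-\chi)})$.

Summing this bound over the geometric sequence of stages with $\sigma\varepsilon\ge\epsilon$, and adding the final iteration, proves the iteration count. The last of these stages ends with $\|\nabla\phi_\varepsilon(x)\|<\sigma\gamma\varepsilon<\epsilon$. Formula (4) gives the final assertion. ∎
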